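\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\var}{\operatorname{var}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\ISE}{\mathrm{ISE}}
\newcommand{\Reg}{\mathcal{R}_n}
\newcommand{\dd}{\,\mathrm{d}}

\title{Bagged cross-validation attains the minimax cost\\ of not knowing the bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hall and Robinson (2009) and Barreiro-Ures et al.\ (2021) showed that bagging stabilizes the cross-validation bandwidth of a kernel density estimator when the density is smooth. We ask what bagging can guarantee for the density estimate itself when no smoothness is assumed. Our procedure cross-validates on two or more half-samples and averages the resulting full-sample kernel estimates, rather than the bandwidths. For every bounded density $f$ and the usual continuous kernels, its mean integrated squared error exceeds that of the best bandwidth by at most $C\|f\|_\infty/n$. The leading constant is one, there is no logarithmic factor, and all positive bandwidths compete. For the Gaussian kernel, no estimator of any kind improves on this order. By contrast, every rule that returns a single bandwidth has a worst-case excess of order at least $n^{-1/2}$, and at least $n^{-9/10}$ over a class of densities with bounded second derivative. Ordinary cross-validation attains these two slower rates.
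\end{abstract}

\section{Introduction}

Least squares cross-validation (Rudemo, 1982; Bowman, 1984) chooses the bandwidth of a kernel density estimator without any model for the density. Stone (1984) proved that it is asymptotically as good as the best bandwidth for every bounded density. It is also very noisy. For a smooth density its relative error has order $n^{-1/10}$ (Hall and Marron, 1987), and much of the later literature seeks more stable selectors. Most of these obtain their stability from smoothness assumptions, and so give up the generality of Stone's theorem.

Bagging (Breiman, 1996) is one such remedy. Hall and Robinson (2009) average the cross-validation bandwidths of subsamples of size $m$ and multiply the result by $(m/n)^{1/5}$. Partitioned cross-validation (Marron, 1987; Bhattacharya and Hart, 2016) is similar. Barreiro-Ures et al.\ (2021) studied a finite number $N$ of subsamples, and found that the accuracy of the bagged bandwidth depends strongly on $N$. This theory concerns one fixed smooth density, and it measures error on the scale of the bandwidth.

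The present paper takes up the question behind this work: how much accuracy in the density estimate must be lost because the best bandwidth is unknown, and does bagging reduce that loss? We measure the loss by the \emph{regret}, the mean integrated squared error (MISE) of a procedure minus the MISE at the best bandwidth.

Finite-sample oracle inequalities for kernel selection have been given by Dalelane (2005), Goldenshluger and Lepski (2011), Lerasle et al.\ (2016) and Lacour et al.\ (2017). They have a factor larger than one in front of the best risk. Rigollet and Tsybakov (2007) aggregate kernel estimators by splitting the sample, and obtain the factor $1+C/\log n$ with a remainder of order $(\log n)^3/n$. The factor one is available for a fixed finite list of functions (Bellec, 2017). Applying that result to kernel estimators requires setting data aside, so the comparison is with estimators built from fewer than $n$ observations. To our knowledge, no regret bound of order $1/n$ over all bounded densities was previously known for any estimator.

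The closest results concern the Gaussian mean model with known variance $\sigma^2$ and an ordered family of linear smoothers with best risk $R^*$. Kneip (1994) bounded the regret of Mallows' $C_p$ by $C(\sigma\sqrt{R^*}+\sigma^2)$. Chernousova et al.\ (2013) obtained a logarithmic regret by exponential weighting, and Bellec and Yang (2020) obtained $C\sigma^2$ by $Q$-aggregation. We borrow two ideas from Bellec and Yang: the dispersion of the averaged estimators can offset the noise in the criterion, and chaining along a monotone family costs no logarithm. In our problem the dispersion comes from subsampling rather than from a penalty, the noise is a $U$-process, and the estimators need not be ordered. Averaging the estimators chosen on different splits has been proposed by Jung and Hu (2015) and by Maillard et al.\ (2021); the latter show that their average does at least as well as a single hold-out. That selection can be slower than averaging is known for finite lists of functions (Juditsky et al., 2008).

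We establish the following results.

(i) Bagging with any $N\ge2$ half-samples has regret at most $C\|f\|_\infty/n$ for every bounded density, provided that the estimates are averaged. For subsamples of size $m$ the bound is $C\|f\|_\infty n/m^2$.

(ii) For the Gaussian kernel, no estimator has a worst-case regret of smaller order than $\|f\|_\infty/n$.

(iii) For rules that return one bandwidth, the minimax regret has exact order $\|f\|_\infty n^{-1/2}$. The lower bound applies to plug-in rules and to bagged bandwidths, whatever $m$ and $N$ are. A gap remains when the second derivative is bounded.

(iv) Two subsamples whose size grows faster than $n^{9/10}$ give asymptotically optimal MISE for every bounded density.

\section{Methodology}

Let $X_1,\ldots,X_n$ be independent with density $f$ on the real line. Write $K_h(x)=K(x/h)/h$ and $R(g)=\|g\|^2=\int g^2$. The kernel estimator and its errors are
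\[
\hat f_h(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad \ISE(h)=\|\hat f_h-f\|^2,\qquad M(h)=E\{\ISE(h)\}.
\]
Put $M_0=\inf_{h>0}M(h)$. The regret of an arbitrary, possibly randomized, estimator $\tilde f$ is
\[
\Reg(\tilde f,f)=E\|\tilde f-f\|^2-M_0 .
\]

For a set $S\subset\{1,\ldots,n\}$ of size $m$, define
\begin{equation}\label{eq:cv}
CV_S(h)=\frac{R(K)}{nh}+\frac1{m(m-1)h}\sum_{\substack{i,j\in S\\ i\ne j}}\gamma_n\Big(\frac{X_i-X_j}h\Big),\qquad \gamma_n=\frac{n-1}{n}K*K-2K .
\end{equation}
When $m=n$, this is the ordinary leave-one-out criterion. When $m<n$, it uses only the subsample, but it remains unbiased for $M(h)-R(f)$ at the full sample size. No rescaling by $(m/n)^{1/5}$ is therefore needed, which matters because that exponent presupposes smoothness. Wang and Lindsay (2015) use the same $U$-statistic representation in the opposite direction, to estimate the risk at sample sizes below $n$.

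For the kernels considered below, $CV_S(h)$ tends to infinity as $h\to0$, almost surely, and tends to zero from below as $h\to\infty$. Let $\hat h_S$ be its largest global minimizer on $(0,\infty)$, and write $\hat h_n$ when $S$ is the whole sample. Draw $S_1,\ldots,S_N$ independently and uniformly from the subsets of size $m$. The bagged estimator is
\begin{equation}\label{eq:bag}
\hat f_{m,N}=\frac1N\sum_{i=1}^N\hat f_{\hat h_{S_i}} .
\end{equation}
For $N=\infty$ we average over all subsets of size $m$.

Every term of (\ref{eq:bag}) uses all $n$ observations, and each subsample contributes only one number. The result is a probability density. It is itself a kernel estimator, with the scale mixture $N^{-1}\sum_iK_{\hat h_{S_i}}$ as its kernel.

\section{Finite-sample and asymptotic results}

We use the following assumptions.

\begin{assumption}\label{A1}
$K$ is a symmetric, unimodal and Lipschitz continuous density, and $(1+|x|)^4\{K(x)+|K'(x)|\}$ is essentially bounded.
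\end{assumption}

\begin{assumption}\label{A2}
With $k$ the characteristic function of $K$, the function $t^2\{|k(t)|+|k'(t)|\}$ is bounded.
\end{assumption}

\begin{assumption}\label{A3}
$f$ belongs to the class $\mathcal F(B)$ of densities bounded by $B$.
\end{assumption}

The Gaussian, Epanechnikov, biweight, triangular, logistic and Laplace kernels satisfy Assumptions \ref{A1} and \ref{A2}. Nothing is required of the continuity or the tails of $f$, and the procedure does not use $B$.

\begin{theorem}\label{th1}
Under Assumptions \ref{A1}--\ref{A3}, there are constants $C_0$ and $C$, depending only on $K$, with the following properties.

(a) If $C_0n^{1/2}\le m\le n/2$ and $2\le N\le\infty$, then
\begin{equation}\label{eq:main}
E\|\hat f_{m,N}-f\|^2\le\inf_{h>0}M(h)+C\,\frac{Bn}{m^2}.
\end{equation}
The same bound holds if $S_1,\ldots,S_N$ are fixed disjoint sets of size $m$.

(b) If $n\ge C_0^2$, then ordinary cross-validation satisfies
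\[
\Reg(\hat f_{\hat h_n},f)\le C\big\{(BM_0/n)^{1/2}+B/n\big\}.
\]
\end{theorem}

With $m=\lfloor n/2\rfloor$, the remainder in (\ref{eq:main}) has order $B/n$. The reason is the identity
\begin{equation}\label{eq:amb}
E\|\hat f_{m,N}-f\|^2=E\{\ISE(\hat h_{S_1})\}-\frac{N-1}{2N}\,E\big\|\hat f_{\hat h_{S_1}}-\hat f_{\hat h_{S_2}}\big\|^2 ,
\end{equation}
which follows by expanding the squares (see Krogh and Vedelsby, 1995). It takes the place of the decomposition into a variance and a covariance that Barreiro-Ures et al.\ (2021) use for bandwidths. Let $\mathcal D$ be the last expectation in (\ref{eq:amb}), and let $\sigma^2=Bn/m^2$. The proof shows that the first term exceeds $M_0$ by at most $C(\sigma\mathcal D^{1/2}+\sigma^2)$. Thus cross-validation can lose much only when different subsamples disagree, and in that case averaging gains an amount proportional to $\mathcal D$. The net loss is at most $C\sigma^2$, whatever the value of $\mathcal D$.

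The order $B/n$ cannot be improved.

\begin{theorem}\label{th2}
Let $K$ be the Gaussian kernel. There are absolute constants $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $B>0$,
\[
\inf_{\tilde f}\ \sup_{f\in\mathcal F(B)}\Reg(\tilde f,f)\ge c\,\frac Bn ,
\]
where the infimum is over all estimators.
\end{theorem}

An arbitrary estimator can have negative regret at many densities, so a lower bound on the rate of its risk would not suffice here. We construct a prior under which the Gaussian kernel estimator is the posterior mean up to a mean squared distance $o(1/n)$. We then show that knowing $f$ allows the bandwidth to be improved enough to gain $c/n$.

The next result shows that the estimates, and not the bandwidths, have to be averaged. Let $\mathcal F_2(L)$ consist of the twice differentiable $f\in\mathcal F(1)$ with $\|f''\|_\infty\le L$ and $R(f'')\le L$.

\begin{theorem}\label{th3}
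Under Assumptions \ref{A1} and \ref{A2}, there are constants $c>0$, $L$ and $n_0$, depending only on $K$, such that for all $n\ge n_0$, all $B>0$ and every data-driven, possibly randomized, bandwidth $\hat h$,
\[
\sup_{f\in\mathcal F(B)}\Reg(\hat f_{\hat h},f)\ge cBn^{-1/2},\qquad \sup_{f\in\mathcal F_2(L)}\Reg(\hat f_{\hat h},f)\ge cn^{-9/10}.
\]
\end{theorem}

We have $M_0\le R(f)\le B$ on $\mathcal F(B)$, and $M_0=O(n^{-4/5})$ uniformly on $\mathcal F_2(L)$. By Theorem \ref{th1}(b), ordinary cross-validation attains both orders in Theorem \ref{th3}. The three theorems give the following summary.

\begin{corollary}
For the Gaussian kernel and all large $n$,
\[
\inf_{\tilde f}\sup_{f\in\mathcal F(B)}\Reg(\tilde f,f)\asymp\frac Bn,\qquad
\inf_{\hat h}\sup_{f\in\mathcal F(B)}\Reg(\hat f_{\hat h},f)\asymp\frac B{\sqrt n}.
\]
The first order is attained by bagging two half-samples, and the second by ordinary cross-validation.
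\end{corollary}

Theorems \ref{th1}, \ref{th2} and \ref{th3} are proved in Appendices 1, 2 and 3, respectively.

\section{Choosing the subsample size}

For the order of the worst-case regret, the important step is from $N=1$, which is subject to Theorem \ref{th3}, to $N=2$. With independently drawn subsamples, (\ref{eq:amb}) shows that a further increase in $N$ never increases the MISE. The simplest procedure covered by Theorem \ref{th1}(a) has no tuning constants:
\begin{enumerate}
\item Split the data into two subsamples of size $\lfloor n/2\rfloor$.
\item Minimize (\ref{eq:cv}) on each of them, obtaining $\hat h_{S_1}$ and $\hat h_{S_2}$.
\item Smooth the whole sample with the kernel $(K_{\hat h_{S_1}}+K_{\hat h_{S_2}})/2$.
\end{enumerate}

A direct evaluation of (\ref{eq:cv}) takes $O(m^2)$ operations, so for a very large data set one would like $m$ to be much smaller than $n$. This is possible without any smoothness assumption.

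\begin{corollary}\label{cor2}
Under the conditions of Theorem \ref{th1}(a),
\[
\frac{E\|\hat f_{m,N}-f\|^2}{\inf_{h>0}M(h)}\le1+C\,\frac{\|f\|_\infty}{R(f)}\,\frac{n^{9/5}}{m^2}.
\]
\end{corollary}

The right-hand side tends to one for every bounded density as soon as $m/n^{9/10}\to\infty$. The bandwidths can therefore be chosen from a vanishing fraction of the data.

\section{Discussion}

Bagging can be used for two different purposes. Averaging rescaled bandwidths exploits smoothness, and estimates the best bandwidth for a fixed smooth density more precisely than cross-validation does. Averaging the estimates protects against densities for which quite different bandwidths have nearly the same MISE. Theorem \ref{th3} shows that no choice of a single bandwidth gives this protection. It does not contradict the fast rates known for a fixed smooth density, because its unfavourable densities change with $n$.

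Our results are univariate and concern the mean of the integrated squared error. We have not optimized the constants or compared the methods numerically. The proof of Theorem \ref{th2} uses the positivity of $k$, and we make no corresponding claim for kernels such as Epanechnikov's, which are inadmissible (Cline, 1988).

\section*{Appendix 1. Upper bounds}

Throughout the appendices, $c$ and $C$ are positive constants that depend only on $K$ and may change from line to line. We write $w^*(t)=\int e^{itx}w(x)\dd x$. Integrals over the whole frequency axis are taken with respect to $\mathrm dt/(2\pi)$. Let $\phi=f^*$, and let $\phi_n$ be the empirical characteristic function.

Here and in Appendix 3 we index by $u=1/h$. Thus we write $\hat f_u$, $\ISE(u)$, $M(u)$, $CV_S(u)$ and $k_u(t)=k(t/u)$. The value $u=0$ stands for the zero estimator, with $k_0=0$, $CV_S(0)=0$ and $M(0)=R(f)\le B$. Put $\Delta(u)=M(u)-M_0$. By Parseval's identity,
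\[
M(u)=b(u)+\frac1n\int k_u^2(1-|\phi|^2),\qquad b(u)=\int(1-k_u)^2|\phi|^2 ,
\]
and hence
\begin{equation}\label{eq:Mb}
b(u)\le M(u)\le b(u)+R(K)u/n,\qquad M(u)\ge\{R(K)u-B\}/n .
\end{equation}

Since $K$ is a symmetric density with finite variance, $1-k(t)\asymp\min(1,t^2)$ and $|k'(t)|\le C|t|$. The family $k_u$ need not be monotone in $u$, so we compare it with two families that are. The first comes from $g(t)=(1+t^2)^{-1/2}$, for which Assumption \ref{A2} gives $|k'|\le C|g'|$. For the second, choose $t_0>0$ such that $k$ decreases on $[0,t_0]$, and put $l=\{k-\sup_{t\ge t_0}k(t)\}_+$. This function is nonzero, compactly supported and nonincreasing in $|t|$. Define $g_u$ and $l_u$ in the same way as $k_u$. Both are nondecreasing in $u$, and
\begin{equation}\label{eq:sand}
|l_u-l_v|\le|k_u-k_v|\le C|g_u-g_v| .
\end{equation}
We use two distances:
\[
\rho^2(u,v)=\int(g_u-g_v)^2\Big(|\phi|^2+\frac1n\Big),\qquad d^2(u,v)=\frac{(u^{1/2}-v^{1/2})^2}{n}.
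\]
The $L^2$ norms of $g_u$ and $l_u$ are proportional to $u^{1/2}$, so the triangle inequality gives
\begin{equation}\label{eq:dlow}
\rho^2(u,v)\ge c\,d^2(u,v),\qquad \frac1n\int(l_u-l_v)^2\ge c\,d^2(u,v).
\end{equation}

The proof of Theorem \ref{th1} uses four lemmas. The first shows that the two distances are comparable among nearly optimal bandwidths, for every $f$. It is our substitute for smoothness.

\begin{lemma}\label{l1}
For $0\le u<v$, we have $\rho^2(u,v)\le C\{d^2(u,v)+\Delta(u)\}$.
\end{lemma}

\begin{proof}
From $g_v^2-g_u^2=(1-u^2/v^2)\,t^2(u^2+t^2)^{-1}g_v^2$ we obtain
\[
0\le g_v-g_u\le C(1-u/v)(1-k_u)g_v .
\]
Also $\int g_v^2=Cv$ and $(1-u/v)^2v/n\le4d^2(u,v)$. It is therefore enough to prove that
\begin{equation}\label{eq:goal1}
\int(1-k_u)^2g_v^2|\phi|^2\le C\{\Delta(u)+v/n\}.
\end{equation}
We do so by comparing $u$ with a random multiple of $v$.

Let $Y$ have the gamma density $r^\epsilon e^{-r}/\Gamma(1+\epsilon)$, where $0<\epsilon\le1/2$, and put $J(s)=E[\{1-k(sY)\}^2]$. Then $J(s)\le Cs^4$, uniformly in $\epsilon$. Hence there is $s_1\in(0,1)$, not depending on $\epsilon$, such that
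\begin{equation}\label{eq:Jsmall}
J(s)\le\tfrac12\{1-k(r)\}^2\quad\text{whenever } 0\le s\le s_1\min(1,r),\quad 0<r\le\infty .
\end{equation}
For $s\ge s_1$, write
\[
1-J(s)=\frac{H_\epsilon(s)}{s^{1+\epsilon}\Gamma(1+\epsilon)},\qquad H_\epsilon(s)=\int_0^\infty\{2k(r)-k(r)^2\}r^\epsilon e^{-r/s}\dd r .
\]
Let $P$ be the Cauchy density with scale $1/s$. The convolution $K*P$ of two symmetric unimodal densities is largest at zero, so
\[
H_0(s)=\pi\{2(K*P)(0)-(K*K*P)(0)\}\ge\pi(K*P)(0)\ge c\qquad(s\ge s_1).
\]
Moreover $|H_\epsilon(s)-H_0(s)|\le3\int_0^\infty|k(r)||r^\epsilon-1|\dd r$, which tends to zero with $\epsilon$. Fixing $\epsilon$ small enough, we get $1-J(s)\ge cs^{-2}$ for all $s\ge s_1$.

Let $\ell\ge1/s_1$ be a large constant, and set $s=|t|/(\ell v)$. If $s\le s_1$, then (\ref{eq:Jsmall}) with $r=|t|/u$ gives $(1-k_u)^2-J(s)\ge(1-k_u)^2/2$. If $s>s_1$, then $|k_u(t)|\le C(\ell s)^{-2}$, and so
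\[
(1-k_u)^2-J(s)\ge1-J(s)-2|k_u|\ge(c-C\ell^{-2})s^{-2}\ge cg_v^2 .
\]
In both cases $(1-k_u)^2g_v^2\le C[(1-k_u)^2-E\{(1-k_{\ell v/Y})^2\}]$. Integrating against $|\phi|^2$ and using (\ref{eq:Mb}), we bound the left side of (\ref{eq:goal1}) by
\[
C[b(u)-E\{b(\ell v/Y)\}]\le C\{\Delta(u)+R(K)\,\ell\,E(Y^{-1})\,v/n\}.
\]
Since $E(Y^{-1})=1/\epsilon$, this proves (\ref{eq:goal1}).
\end{proof}

From now on, $C_0n^{1/2}\le m\le n$ with $C_0$ sufficiently large, and
\[
\sigma^2=Bn/m^2,\qquad \bar u=m^2B .
\]
For an even, bounded, square integrable function $w$ and a set $I$ of $j\ge m$ indices, put $\psi=w*f$ and
\[
U_I(w^*)=\frac1{j(j-1)}\sum_{\substack{a,a'\in I\\ a\ne a'}}w(X_a-X_{a'})-E\psi(X_1),\qquad
L_I(w^*)=\frac1j\sum_{a\in I}\psi(X_a)-E\psi(X_1).
\]
Then $U_I=2L_I+D_I$, where $D_I$ is the degenerate $U$-statistic with kernel $\bar w(x,y)=w(x-y)-\psi(x)-\psi(y)+E\psi(X_1)$. We omit $I$ when it is the whole sample.

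\begin{lemma}\label{l2}
If $\|w*f\|\le r$, $\|w\|\le n^{1/2}r$ and $\|w\|_\infty\le m(nB)^{1/2}r$, then
$E\{L_I(w^*)^4\}+E\{U_I(w^*)^4\}\le C\sigma^4r^4$.
\end{lemma}

\begin{proof}
Put $\nu=nBr^2$. Then $E\{w(x-X_1)^2\}\le\nu$ for every $x$, so $\|\psi\|_\infty^2\le\nu$. Also $E\{\psi(X_1)^2\}\le Br^2$. Therefore
\[
E(L_I^4)\le C(j^{-2}B^2r^4+j^{-3}\nu Br^2)\le C\sigma^4r^4 .
\]

Next, $\sup_xE\{\bar w(x,X_1)^2\}\le C\nu$ and $\|\bar w\|_\infty^2\le Cm^2\nu$. Expand the fourth power of $\sum_{a<a'}\bar w(X_a,X_{a'})$, and regard each term as a multigraph with four edges. A term has mean zero if some vertex has degree one. The remaining graphs on three or four vertices are two double edges, a four-cycle, and a triangle with one edge doubled. Each has mean at most $C\nu^2$ in absolute value, because $|E\{\bar w(x,X_1)\bar w(y,X_1)\}|\le C\nu$ for all $x$ and $y$. A quadruple edge has mean at most $Cm^2\nu^2$. Thus
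\[
E(D_I^4)\le Cj^{-8}(j^4+j^2m^2)\nu^2\le C\sigma^4r^4 .\qedhere
\]
\end{proof}

Fix a set $S$ of size $m$ and a point $u_0\in[0,\bar u]$. Put $Q(u)=\int(l_u-l_{u_0})^2|\phi_n|^2$, and define the centred processes
\begin{align*}
Z_1(u)&=CV_S(u)-M(u)+R(f)=U_S\{(1-n^{-1})k_u^2-2k_u\},\\
Z_2(u)&=\ISE(u)-M(u)=(1-n^{-1})U(k_u^2)-2L(k_u),\\
Z_3(u)&=Q(u)-E\{Q(u)\}=(1-n^{-1})U\{(l_u-l_{u_0})^2\}.
\end{align*}

\begin{lemma}\label{l3}
For any random variable $\tilde u\in[0,\bar u]$, however it depends on the data,
\[
E|Z_i(\tilde u)-Z_i(u_0)|\le C\sigma\,[E\{\rho^2(\tilde u,u_0)\}]^{1/2}\qquad(i=1,2,3).
\]
\end{lemma}

\begin{proof}
Let $u,v\in[0,\bar u]$. The increments $Z_i(v)-Z_i(u)$ involve functions $w$ with $w^*$ equal to
\[
k_v-k_u,\qquad k_v^2-k_u^2\qquad\text{or}\qquad(l_v-l_{u_0})^2-(l_u-l_{u_0})^2 .
\]
By (\ref{eq:sand}), $|w^*|\le C|g_v-g_u|$. This gives the first two conditions of Lemma \ref{l2} with $r=C\rho(u,v)$.

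We also have $\|w\|_\infty\le C|v-u|$. In the first two cases this holds because $xK(x)$ and $x(K*K)(x)$ are Lipschitz. In the third it holds because $\int|l_v-l_u|=|v-u|\int l$. By (\ref{eq:dlow}),
\[
|v-u|\le2(n\bar u)^{1/2}d(u,v)\le Cm(nB)^{1/2}\rho(u,v),
\]
which gives the third condition. Hence $E|Z_i(v)-Z_i(u)|^4\le C\sigma^4\rho^4(u,v)$.

Consider the interval $[u_0,\bar u]$; the interval $[0,u_0]$ is treated in the same way. The function $\tau(u)=\rho^2(u,u_0)$ is continuous and strictly increasing there. Monotonicity of $g_u$ gives $\rho^2(u,v)\le|\tau(v)-\tau(u)|$. Define $Y\{\tau(u)\}=Z_i(u)-Z_i(u_0)$, and keep $Y$ constant beyond $\tau(\bar u)$. Then $Y$ is continuous, $Y(0)=0$, and $E|Y(s)-Y(s')|^4\le C\sigma^4|s-s'|^2$. Chaining over the dyadic partitions of $[0,a]$ gives
\[
\Big\{E\sup_{s\le a}Y(s)^4\Big\}^{1/4}\le C\sigma\sum_{j\ge0}2^{j/4}(2^{-j}a)^{1/2}\le C\sigma a^{1/2}.
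\]
It follows that $\xi=\sup_{s\ge0}|Y(s)|/(a+s)^{3/4}$ satisfies $E(\xi^4)\le C\sigma^4\sum_{j\ge0}(2^ja)^{-1}\le C\sigma^4/a$. Applying H\"older's inequality on each side of $u_0$, we obtain
\[
E|Z_i(\tilde u)-Z_i(u_0)|\le C\sigma a^{-1/4}[a+E\{\rho^2(\tilde u,u_0)\}]^{3/4}
\]
for every $a>0$. Let $a$ tend to $E\{\rho^2(\tilde u,u_0)\}$.
\end{proof}

The last lemma disposes of extremely small bandwidths. Let $\hat u=1/\hat h_S$ and $F(u)=\sup_{v\le u}\|\hat f_v\|^2$.

\begin{lemma}\label{l4}
$E[\{F(\hat u)+B\}1(\hat u>\bar u)]\le C\sigma^2$.
\end{lemma}

\begin{proof}
Let $\Psi(x)=(1+|x|)^{-4}$. Let $\Pi_I(u)$ be the average of $\Psi\{u(X_a-X_{a'})\}$ over the pairs of distinct indices in $I$. It is nonincreasing in $u$. Since $CV_S(\hat u)\le0$ and $\gamma_n\ge-C\Psi$, there is $c_1>0$ such that
\begin{equation}\label{eq:imp}
\hat u>u\quad\text{implies}\quad\Pi_S(u)\ge c_1/n .
\end{equation}

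Let $|I|=j\ge m$, and write $\binom j2\Pi_I(u)=\sum_e\Psi_e$, the sum being over pairs. If $\Pi_I(u)\ge c_1/n$, this sum is at least $2$, because $C_0$ is large. As $\Psi_e\le1$, its square is then at most $2\sum_{e\ne e'}\Psi_e\Psi_{e'}$. For distinct pairs, integrating first over an observation that belongs to only one of them gives $E(\Psi_e\Psi_{e'})\le(B/u)^2$. Hence
\begin{equation}\label{eq:pairs}
E[\Pi_I(u)^2\,1\{\Pi_I(u)\ge c_1/n\}]\le2(B/u)^2 .
\end{equation}
By (\ref{eq:imp}) and (\ref{eq:pairs}), $\pr(\hat u>u)\le C(nB/u)^2$. Therefore
\begin{equation}\label{eq:utail}
n^{-1}E\{\hat u\,1(\hat u>\bar u)\}\le CnB^2/\bar u=C\sigma^2 .
\end{equation}

For $v\le u$ we have $k_v^2\le Cg_u^2$, and $g_u^2$ is the Fourier transform of $ue^{-u|x|}/2$. Thus $F(u)\le Cu\{n^{-1}+\Pi(u)\}$. Also $B\le\bar u/n$. On the event $\hat u>\bar u$ it follows that
\[
F(\hat u)+B\le C\frac{\hat u}n+C\sum_{i\ge0}2^i\bar u\,\Pi(2^i\bar u)\,1\{\Pi(2^i\bar u)\ge c_1/n\}.
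\]
By (\ref{eq:pairs}), the sum has mean at most $C\sum_inB^2/(2^i\bar u)\le C\sigma^2$. The first term is covered by (\ref{eq:utail}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
\emph{Truncation.} Let $\tilde u_S$ be the smallest minimizer of $CV_S$ on $[0,\bar u]$. It equals $\hat u_S=1/\hat h_S$ unless $\hat u_S>\bar u$. The loss of (\ref{eq:bag}) is an average of inner products $\langle\hat f_{\hat u_S}-f,\hat f_{\hat u_{S'}}-f\rangle$. Replacing $\hat u$ by $\tilde u$ changes such a product only if $v=\max(\hat u_S,\hat u_{S'})$ exceeds $\bar u$, and then by at most $4\{F(v)+B\}$. By Lemma \ref{l4}, the replacement changes the risk by at most $C\sigma^2$, for any $N\ge1$. We therefore work with $\tilde u_S$. By (\ref{eq:Mb}), $M(u)\ge B\ge M(0)$ for $u>\bar u$, so $M$ attains its minimum at some $u_*\in[0,\bar u]$.

\emph{One subsample.} Write $\tilde u=\tilde u_S$; its law does not depend on $S$. Let $u_0$ minimize $\Delta$ on the closed interval between the lower and upper quartiles of this law. Put
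\[
A=E\{\Delta(\tilde u)\},\qquad W=E\{d^2(\tilde u,u_0)\},\qquad T=E\{\rho^2(\tilde u,u_0)\}.
\]
These are finite, and
\begin{equation}\label{eq:u0}
\Delta(u_0)\le2A,\qquad\pr(\tilde u\le u_0)\ge\tfrac14,\qquad\pr(\tilde u\ge u_0)\ge\tfrac14 .
\end{equation}
The inequality $CV_S(\tilde u)\le CV_S(u_*)$ says that $\Delta(\tilde u)\le Z_1(u_*)-Z_1(\tilde u)$. The processes $Z_i$ have mean zero at fixed points, so Lemma \ref{l3} gives
\begin{equation}\label{eq:one}
A\le C\sigma T^{1/2},\qquad E\{\ISE(\tilde u)\}-M_0=A+E\{Z_2(\tilde u)\}\le C\sigma T^{1/2}.
\end{equation}
By Lemma \ref{l1} and (\ref{eq:u0}), $T\le C(W+A)\le C(W+\sigma T^{1/2})$. Hence
\begin{equation}\label{eq:TW}
T\le C(W+\sigma^2).
\end{equation}

\emph{Part (b).} Take $m=n$, so that $\sigma^2=B/n$. By (\ref{eq:Mb}) and (\ref{eq:u0}),
\[
W\le\{E(\tilde u)+u_0\}/n\le C(M_0+A+\sigma^2).
\]
Together with (\ref{eq:one}) and (\ref{eq:TW}), this gives $T\le C(M_0+\sigma^2)$. Part (b) now follows from (\ref{eq:one}).

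\emph{Part (a).} Let $S'$ have size $m$ and be disjoint from $S$. Then $\tilde u'=\tilde u_{S'}$ is an independent copy of $\tilde u$. Let $\Omega$ be the event that $u_0$ lies in the closed interval with endpoints $\tilde u$ and $\tilde u'$. By (\ref{eq:u0}), $\pr(\Omega\mid\tilde u)\ge1/4$. On $\Omega$,
\[
|k_{\tilde u}-k_{\tilde u'}|\ge|l_{\tilde u}-l_{\tilde u'}|\ge|l_{\tilde u}-l_{u_0}|,
\]
so that $\|\hat f_{\tilde u}-\hat f_{\tilde u'}\|^2\ge Q(\tilde u)$. Since $E|\phi_n|^2\ge1/n$, (\ref{eq:dlow}) gives $Q(u)\ge c\,d^2(u,u_0)-|Z_3(u)|$ for all $u$. As $Z_3(u_0)=0$, Lemma \ref{l3} yields
\begin{equation}\label{eq:spread}
E\|\hat f_{\tilde u}-\hat f_{\tilde u'}\|^2\ge cW-C\sigma T^{1/2}.
\end{equation}

For two independently drawn subsamples, the corresponding expectation is at least one quarter of the left side of (\ref{eq:spread}). To see this, draw a disjoint pair $(S,S')$ uniformly, draw a third subsample independently, and apply $\|a-a'\|^2\le2\|a-a''\|^2+2\|a'-a''\|^2$ to the three estimates.

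Identity (\ref{eq:amb}) holds with $\tilde u$ in place of $\hat u$, for independent or for disjoint subsamples, and $(N-1)/(2N)\ge1/4$. By (\ref{eq:one}), (\ref{eq:TW}) and (\ref{eq:spread}), the regret is at most
\[
C\sigma W^{1/2}+C\sigma^2-cW\le C\sigma^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
Put $r=R(f)$. It suffices to show that $M_0\ge crn^{-4/5}$. The frequencies $|t|\le r$ contribute at most $r/\pi$ to $\int|\phi|^2=r$. Hence $b(u)\ge cr\min(1,r/u)^4$, which gives $M(u)\ge crn^{-4/5}$ for $u\le2rn^{1/5}/R(K)$. For larger $u$, $M(u)\ge\{R(K)u-r\}/n\ge rn^{-4/5}$.
\end{proof}

\section*{Appendix 2. Lower bound for all estimators}

Replacing $f(x)$ by $sf(sx)$ multiplies both the supremum of the density and all squared $L^2$ errors by $s$. It is therefore enough to prove Theorem \ref{th2} for $B=2$. We match a Gaussian prior to the linear smoother, following Pinsker (1980). We then integrate by parts, as in the van Trees inequality (Gill and Levit, 1995), keeping all terms of order $1/n$.

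In this appendix $K$ is Gaussian, $h=n^{-3/10}$ and $k_h(t)=k(ht)$. Let $f_0$ be the standard normal density, and put $a=f_0^{1/2}$. Let $G$ be a continuous, centred, stationary Gaussian process whose covariance function $\Sigma$ is defined by
\begin{equation}\label{eq:Sigma}
\Sigma^*=\frac{k_h}{1+h-k_h},\qquad\text{that is,}\qquad(1+h)\Sigma-K_h*\Sigma=K_h .
\end{equation}
Since $\Sigma^*(t)\le C/(h+h^2t^2)$,
\begin{equation}\label{eq:Sbounds}
\zeta:=\frac{\Sigma(0)}n\le\frac{C}{nh^{3/2}}=Cn^{-11/20},\qquad\int(1+t^2)\Sigma^*(t)^2\le Ch^{-7/2}.
\end{equation}
Put $z=n^{-1/2}G/a$ and $\xi=f_0z=n^{-1/2}aG$. The prior is the law of
\[
f=\nu^{-1}f_0\{1+\tfrac12\sin(2z)\},
\]
where $\nu\in[1/2,3/2]$ is the normalizing constant. Thus $f\le3f_0\le2$. Expectations below are over both $G$ and the sample.

We first linearize $f$. The variable $z(x)$ is normal with variance $\zeta/f_0(x)$, and $|\frac12\sin(2z)-z|\le C|z|^{19/10}$. Hence
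\[
E\|f_0\{\tfrac12\sin(2z)-z\}\|^2\le C\zeta^{19/10}\int f_0^{1/10}=o(1/n).
\]
Also $|\nu-1|\le n^{-1/2}\int a|G|$, so $E\{(\nu-1)^2\|\xi\|^2\}\le C\zeta^2=o(1/n)$. Therefore $E\|f-f_0/\nu-\xi\|^2=o(1/n)$. Since $\|f_0-K_h*f_0\|^2\le Ch^4=o(1/n)$, we conclude that
\begin{equation}\label{eq:lin}
E\|(f-K_h*f)-(\xi-K_h*\xi)\|^2=o(1/n).
\end{equation}

\begin{lemma}\label{l5}
The posterior mean $\bar f=E(f\mid X_1,\ldots,X_n)$ satisfies $E\|\hat f_h-\bar f\|^2=o(1/n)$.
\end{lemma}

\begin{proof}
For each $x$, define
\[
\Lambda_x=(1+h)a(x)G(x)-\{K_h*(aG)\}(x),\qquad v_x(y)=E\{\Lambda_xG(y)\}.
\]
The Cameron--Martin formula states that, for bounded measurable $\Phi$,
\[
E\{\Phi(G+sv_x)\}=E[\Phi(G)\exp\{s\Lambda_x-s^2E(\Lambda_x^2)/2\}].
\]
Take $\Phi$ to be the likelihood of a fixed sample, and differentiate at $s=0$. This is permitted because $v_x$ is bounded and $a$ is integrable, so that $\Phi(G+sv_x)$ has a bounded derivative in $s$. With $\omega=\cos(2z)/\{1+\frac12\sin(2z)\}$, the derivative of $\log f(y)$ is
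\[
n^{-1/2}\Big\{(\omega v_x/a)(y)-\int f\omega v_x/a\Big\}.
\]
Write $\mathbb P_nw=n^{-1}\sum_iw(X_i)-\int wf$. The differentiated formula says that
\[
H(x)=\mathbb P_n(\omega v_x/a)-n^{-1/2}\Lambda_x
\]
has conditional mean zero given the sample. Consequently $\hat f_h-\bar f$ is the conditional mean of $\hat f_h-f-H$, and it suffices to show that $E\|\hat f_h-f-H\|^2=o(1/n)$. We compare $H(x)$ term by term with
\[
\hat f_h(x)-f(x)=\mathbb P_nK_h(x-\cdot)-(f-K_h*f)(x).
\]

For the second terms, $n^{-1/2}\Lambda_x=(\xi-K_h*\xi)(x)+h\xi(x)$, and $E\|h\xi\|^2=h^2\zeta\le Ch^{1/2}/n$. Their difference is therefore negligible by (\ref{eq:lin}).

For the first terms, let $e_x(y)=\{a(x)-a(y)\}K_h(x-y)$. By (\ref{eq:Sigma}),
\[
v_x=a(x)K_h(x-\cdot)+\Sigma*e_x=aK_h(x-\cdot)+e_x+\Sigma*e_x .
\]
Condition on $G$, and bound variances by second moments. Since $|\omega|\le2$ and $f\le3a^2$,
\begin{equation}\label{eq:three}
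nE\int[\mathbb P_n\{\omega v_x/a-K_h(x-\cdot)\}]^2\dd x\le\frac ChE\int(\omega-1)^2f_0+C\int\|e_x\|^2\dd x+C\int\|\Sigma*e_x\|^2\dd x .
\end{equation}
As $(\omega-1)^2\le C|z|^{3/2}$, the first term on the right is at most $C\zeta^{3/4}/h=o(1)$. The second is at most $CR(a')\int s^2K_h(s)^2\dd s\le Ch$. For the third,
\[
|e_x^*(t)|\le|(a-K_h*a)(x)|+|t|\int|a(x)-a(x+s)|\,|s|K_h(s)\dd s .
\]
Minkowski's inequality gives $\int|e_x^*(t)|^2\dd x\le Ch^4(1+t^2)$. By (\ref{eq:Sbounds}), the third term is at most $Ch^{1/2}$. Thus the right side of (\ref{eq:three}) is $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Let $\mathcal B=E\|\bar f-f\|^2$ be the Bayes risk. Every estimator satisfies
\begin{equation}\label{eq:pyth}
E\|\tilde f-f\|^2=\mathcal B+E\|\tilde f-\bar f\|^2 .
\end{equation}
It is therefore enough to show that $E(M_0)\le\mathcal B-c/n$. Here $M$ and $M_0$ are random through $f$.

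The covariance of the Fourier transform of $\xi$ is given by
\[
\Gamma(s,t):=nE\{\xi^*(s)\overline{\xi^*(t)}\}=\frac1{2\pi}\int a^*(s-r)a^*(t-r)\Sigma^*(r)\dd r,
\]
where $a^*$ is a positive Gaussian function. We have $\{1-k_h(t)\}^2\le C\min(1,h^2r^2)+Ch^2(t-r)^2$ and $\min(1,h^2r^2)\Sigma^*(r)\le Ck_h(r)$. Hence
\begin{equation}\label{eq:xibias}
E\|\xi-K_h*\xi\|^2\le\frac Cn\Big\{\frac1h+h^2\Sigma(0)\Big\}\le\frac C{nh}.
\end{equation}
By (\ref{eq:lin}), the same bound holds for $f-K_h*f$.

Let $h'=h(1+\lambda h^{1/2})$, where $\lambda\in(0,1]$ will be chosen later. The constants below do not depend on $\lambda$. We have
\begin{equation}\label{eq:kk}
0\le k_h-k_{h'}\le C\lambda h^{1/2}(ht)^2k_h\le C\lambda h^{1/2}(1-k_h).
\end{equation}
Therefore
\[
E\|\hat f_{h'}-\hat f_h\|^2\le E\int(k_h-k_{h'})^2\Big(|\phi|^2+\frac1n\Big)\le\frac{C\lambda^2}n .
\]
By Lemma \ref{l5} and (\ref{eq:pyth}), both $E\{M(h)\}$ and $E\{M(h')\}$ are at most $\mathcal B+C\lambda^2/n+o(1/n)$. Since $M_0\le\min\{M(h),M(h')\}$,
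\begin{equation}\label{eq:gain}
E(M_0)\le\mathcal B+\frac{C\lambda^2}n+o(1/n)-\frac12E|M(h')-M(h)| .
\end{equation}

Put $q=(1-k_{h'})^2-(1-k_h)^2$. By (\ref{eq:kk}), $0\le q\le Ch^{1/2}(1-k_h)^2$, and
\[
M(h')-M(h)=\int q|\phi|^2+\frac{R(K)}n\Big(\frac1{h'}-\frac1h\Big)+O(h^{1/2}/n)
\]
uniformly in $G$. By (\ref{eq:lin}), (\ref{eq:xibias}) and the Cauchy--Schwarz inequality, replacing $\phi$ by $\xi^*$ causes an error with absolute mean at most $Ch^{1/2}(nh)^{-1/2}o(n^{-1/2})=o(1/n)$. Thus $E|M(h')-M(h)|=E|Y|+o(1/n)$, where $Y$ is a constant plus $\int q|\xi^*|^2$.

A constant plus a Gaussian quadratic form satisfies $E(Y^4)\le81\{E(Y^2)\}^2$, by hypercontractivity (Janson, 1997, Ch.~5). H\"older's inequality then gives $E|Y|\ge\{\var(Y)\}^{1/2}/9$. Moreover,
\[
\var(Y)=\frac2{n^2}\iint q(s)q(t)\Gamma(s,t)^2 ,
\]
and the integrand is nonnegative. The set on which $s,t\in[1/h,2/h]$ and $|s-t|\le1$ has area at least $c/h$. On it, $\Gamma(s,t)\ge c$, and both $q(s)$ and $q(t)$ are at least $c\lambda h^{1/2}$. Hence $\var(Y)\ge c\lambda^2/n^2$, and (\ref{eq:gain}) becomes
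\[
E(M_0)\le\mathcal B-(c\lambda-C\lambda^2)/n+o(1/n).
\]
A sufficiently small fixed $\lambda$ completes the proof.
\end{proof}

\section*{Appendix 3. Lower bound for bandwidth selectors}

We construct two densities that cannot be told apart reliably and whose best bandwidths are far apart. This alone is not enough, because a selector may profit from the random fluctuations of $\ISE$. To make those fluctuations small, we place the unknown part of the density on a narrow, high bump, and spread the remaining mass thinly.

\begin{proof}[Proof of Theorem \ref{th3}]
\emph{Construction.} We use the notation of Appendix 1. By scaling, we may take $B=1$. Let $\eta\in(0,1/2)$ be a small constant, and consider any sequence of pairs $(n,\alpha)$ with $0<\alpha\le1/4$ and $n^{2/5}\alpha\to\infty$. The constants $c$ and $C$ do not depend on $\eta$. The $o(\cdot)$ terms refer to this sequence, with $\eta$ fixed.

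Let $p(x)=(1-\cos x)/(\pi x^2)$, the density with $p^*(t)=(1-|t|)_+$. Put
\[
p_1(x)=p(\eta^{-6}x),\qquad p_2(x)=(1-\eta^6)\eta^4p(\eta^4x),\qquad\psi_0=p_1+p_2 .
\]
Let $\chi(y)=1-\{1-k(1/y)\}^2$, with $\chi(0)=0$. Since $|\chi(y)|\le C\min(1,y^2)$ and $\chi(\infty)=1$, the ratio $\chi(y)/y$ attains a maximum $\kappa>0$ at some $y_0>0$. Define
\[
V=\frac{\alpha^2R(p_2)}2\asymp\alpha^2\eta^4,\quad T=\frac{\kappa nV}{R(K)},\quad\psi_1(x)=\alpha p_1(x)\cos(\eta Tx),\quad\psi_2(x)=\alpha p_2(x)\cos(Tx),
\]
and consider
\begin{equation}\label{eq:family}
f=\psi_0+\theta^{1/2}\psi_1+\lambda^{1/2}\psi_2,\qquad\theta,\lambda\in[1/2,2].
\end{equation}
As $T\to\infty$, the transforms $\psi_0^*$, $\psi_1^*$ and $\psi_2^*$ eventually have disjoint supports. Then $f$ is a density with $\psi_0/2\le f\le3\psi_0/2\le1$ and $R(f)\le C\eta^4$. Also $R(\psi_2)=V$ and $R(\psi_1)=\varepsilon V$, where $\varepsilon\asymp\eta^2$, and
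\[
M(u)=\frac{R(K)u}n+\beta_0(u)+\theta\beta_1(u)+\lambda\beta_2(u),\qquad\beta_j(u)=\int\Big\{(1-k_u)^2-\frac{k_u^2}n\Big\}|\psi_j^*|^2 .
\]

Write $u=yT$. Since $sk'(s)$ is bounded, we have, uniformly in $u$,
\begin{equation}\label{eq:betas}
\beta_1(u)=\varepsilon V\{1-\chi(y/\eta)+o(1)\},\qquad\beta_2(u)=V\{1-\chi(y)+o(1)\}.
\end{equation}
Consequently, uniformly in $u$, $\theta$ and $\lambda$,
\begin{equation}\label{eq:Mshape}
M(u)=V\{\lambda+\theta\varepsilon+\Xi(y)\}+\beta_0(u)+o(V),\qquad\Xi(y)=\kappa y-\lambda\chi(y)-\theta\varepsilon\chi(y/\eta).
\end{equation}
The last term of $\Xi(y)$ is at most $C\eta y$ in absolute value. Put $u_1=n^{1/5}=o(T)$. Then $\beta_0(u)\ge-1/n=-o(V)$ for all $u$, and $\beta_0(u)=O(n^{-4/5})=o(V)$ uniformly in $u\ge u_1$.

\emph{Two competing minima.} Choose $0<y_1<y_0<y_2$, depending only on $K$, such that $|\chi(y)|\le\kappa y/8$ outside $(y_1,y_2)$. Let $J=[y_1T,y_2T]$. For small $\eta$, we have $\Xi(y)\ge\kappa y/2$ outside $(y_1,y_2)$. By (\ref{eq:Mshape}),
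\begin{equation}\label{eq:outside}
M(u)\ge M(u_1)+\frac{R(K)u}{2n}-o(V)\qquad\text{for }u\notin(y_1T,y_2T).
\end{equation}

Write $M_1$ for the function $M$ at $\theta=1$. If $\lambda=1/2$, then $\Xi\ge\kappa y_1/4$ on $[y_1,y_2]$, so $\inf_JM_1>\inf_{J^c}M_1$. If $\lambda=2$, then $\Xi(y_0)\le-\kappa y_0/2$, and the inequality is reversed. By continuity, we can fix $\lambda$, depending on $(n,\alpha)$, so that the two infima are equal. Then $M_1$ has a global minimizer $u_+\in J$. By (\ref{eq:outside}), it has another global minimizer $u_-=o(T)$, and $M_1(u_1)-\min M_1=o(V)$.

Let $f_\pm$ correspond to $\theta=1\pm\delta$, where $\delta=c_0/(\alpha\eta^3n^{1/2})=o(1)$. Since
\[
\int\frac{(f_+-f_-)^2}{f_-}\le C\delta^2\alpha^2\int p_1=\frac{Cc_0^2}n,
\]
a small absolute constant $c_0$ makes the total variation distance between the laws of the two samples at most $1/2$. We use the subscripts $\pm$ for quantities computed under $f_\pm$. Thus $M_\pm=M_1\pm\delta\beta_1$, and $\Delta_\pm(u_1)=o(V)$. Put
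\[
\Theta=\delta\varepsilon V\asymp\eta^3\alpha n^{-1/2},\qquad\text{so that }\Theta=o(V).
\]

By (\ref{eq:betas}), if $\eta$ is small then $\beta_1\le\varepsilon V/4$ on $J$. Also $\beta_1(u)\ge3\varepsilon V/4$ for $u\le y_3T$, where $y_3\in(0,y_1)$ depends on $\eta$. Hence
\begin{align*}
\Delta_-(u)&\ge M_-(u)-M_-(u_-)\ge\Theta/2&&(u\in J),\\
\Delta_+(u)&\ge M_+(u)-M_+(u_+)\ge\Theta/2&&(u\le y_3T).
\end{align*}
For all other $u\notin J$, (\ref{eq:outside}) gives $\Delta_+(u)\ge\kappa y_3V/2-o(V)\ge\Theta/2$. Every selector $\hat u$ therefore satisfies
\begin{equation}\label{eq:test}
E_+\{\Delta_+(\hat u)\}+E_-\{\Delta_-(\hat u)\}\ge\frac\Theta2\{\pr_+(\hat u\notin J)+\pr_-(\hat u\in J)\}\ge\frac\Theta4 .
\end{equation}

\emph{From $M(\hat u)$ to $\ISE(\hat u)$.} Fix either density and drop the subscript. We may assume that $\hat u\le n^2$. Indeed, $K\ge0$ implies $\|\hat f_u\|^2\ge R(K)u/n$. For $u>n^2$ and large $n$ we thus have $\ISE(u)\ge1\ge\ISE(0)$, so such values can be replaced by zero. The regret equals
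\begin{equation}\label{eq:regret}
E\{\Delta(\hat u)\}+E\{Z_2(\hat u)-Z_2(u_1)\}.
\end{equation}

For $u\notin J$, Lemma \ref{l1} and (\ref{eq:outside}) give $\rho^2(u,u_1)\le C\Delta(u)+o(V)$. Apply Lemma \ref{l3}, with $m=n$ and $u_0=u_1$, to the variable that equals $\hat u$ when $\hat u\notin J$ and equals $u_1$ otherwise. This yields
\begin{align}
E\{|Z_2(\hat u)-Z_2(u_1)|\,1(\hat u\notin J)\}&\le Cn^{-1/2}[E\{\Delta(\hat u)\}+o(V)]^{1/2}\nonumber\\
&\le\tfrac12E\{\Delta(\hat u)\}+o(\alpha n^{-1/2}).\label{eq:offJ}
\end{align}

On $J$ we use the decomposition
\[
Z_2(u)=(1-n^{-1})D(k_u^2)-2L(w^*),\qquad w^*=k_u(1-k_u)+k_u^2/n .
\]
The density of $X_1-X_2$ is bounded by $R(f)$. Hence, for $u\in J$,
\[
E\{D(k_u^2)^2\}\le CR(f)u/n^2\le C\eta^8\alpha^2/n .
\]
Next, $|w^*(t)|\le C\{\min(1,t^2/u^2)+1/n\}$, $f\le1$ and $\int|\psi_2^*|\le C\eta^4\alpha$. So, for $u\in J$,
\[
[nE\{L(w^*)^2\}]^{1/2}\le\|w*\psi_0\|+2\|w*\psi_1\|+2\|w*\psi_2\|_\infty\le o(\alpha)+C\eta^5\alpha+C\eta^4\alpha .
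\]
The same bounds apply to $uZ_2'(u)$. This is because $u\,\partial k_u/\partial u=-(t/u)k'(t/u)$ is bounded by $C\min(1,t^2/u^2)$ in absolute value and has squared integral at most $Cu$. Therefore
\begin{equation}\label{eq:onJ}
E\sup_{u\in J}|Z_2(u)|\le E|Z_2(y_1T)|+\int_JE|uZ_2'(u)|\,\frac{\mathrm du}u\le\{C\eta^4+o(1)\}\alpha n^{-1/2}.
\end{equation}

At $u=u_1$, the degenerate term has variance at most $Cu_1/n^2=o(\alpha^2/n)$. There $w^*$ is $O(n^{-2/5})=o(\alpha)$ on the support of $\psi_0^*$, and it is $o(1)$ on the supports of $\psi_1^*$ and $\psi_2^*$. Thus $E|Z_2(u_1)|=o(\alpha n^{-1/2})$. Combining this with (\ref{eq:test})--(\ref{eq:onJ}), we find that the two regrets add up to at least
\[
\frac\Theta8-\{C\eta^4+o(1)\}\alpha n^{-1/2}\ge\{c\eta^3-C\eta^4-o(1)\}\alpha n^{-1/2},
\]
uniformly over selectors. Now fix $\eta$ small enough.

\emph{Conclusion.} Along every sequence of the stated kind, the functions (\ref{eq:family}) are eventually densities in $\mathcal F(1)$, and every selector has regret at least $c\alpha n^{-1/2}$ at one of them. The constant $c$ does not depend on the sequence. Hence there is a constant $A$ such that this conclusion holds whenever $An^{-2/5}\le\alpha\le1/4$, since otherwise we could extract a sequence along which it fails.

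Taking $\alpha=1/4$ gives the first bound of the theorem. Taking $\alpha=An^{-2/5}$ gives $T\asymp n^{1/5}$ and $\alpha T^2=O(1)$. The second derivatives of the densities (\ref{eq:family}) are then bounded, uniformly in $n$, in both the supremum norm and the $L^2$ norm. This gives the second bound.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barreiro-Ures, D., Cao, R., Francisco-Fern\'andez, M. and Hart, J. D. (2021). Bagging cross-validated bandwidths with application to big data. \emph{Biometrika} 108, 981--988. arXiv:2401.17987.

Bellec, P. C. (2017). Optimal exponential bounds for aggregation of density estimators. \emph{Bernoulli} 23, 219--248.

Bellec, P. C. and Yang, D. (2020). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. \emph{Proc. 37th Int. Conf. Machine Learning}. arXiv:1905.12517.

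Bhattacharya, A. and Hart, J. D. (2016). Partitioned cross-validation for divide-and-conquer density estimation. arXiv:1609.00065.

Bowman, A. W. (1984). An alternative method of cross-validation for the smoothing of density estimates. \emph{Biometrika} 71, 353--360.

Breiman, L. (1996). Bagging predictors. \emph{Mach. Learn.} 24, 123--140.

Chernousova, E., Golubev, Y. and Krymova, E. (2013). Ordered smoothers with exponential weighting. \emph{Electron. J. Statist.} 7, 2395--2419.

Cline, D. B. H. (1988). Admissible kernel estimators of a multivariate density. \emph{Ann. Statist.} 16, 1421--1427.

Dalelane, C. (2005). Exact oracle inequality for a sharp adaptive kernel density estimator. Preprint.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Ann. Statist.} 39, 1608--1632.

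Hall, P. and Marron, J. S. (1987). Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation. \emph{Probab. Theory Relat. Fields} 74, 567--581.

Hall, P. and Robinson, A. P. (2009). Reducing variability of crossvalidation for smoothing-parameter choice. \emph{Biometrika} 96, 175--186.

Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

Juditsky, A., Rigollet, P. and Tsybakov, A. B. (2008). Learning by mirror averaging. \emph{Ann. Statist.} 36, 2183--2206.

Jung, Y. and Hu, J. (2015). A $K$-fold averaging cross-validation procedure. \emph{J. Nonparametr. Stat.} 27, 167--179.

Kneip, A. (1994). Ordered linear smoothers. \emph{Ann. Statist.} 22, 835--866.

Krogh, A. and Vedelsby, J. (1995). Neural network ensembles, cross validation, and active learning. \emph{Adv. Neural Inf. Process. Syst.} 7, 231--238.

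Lacour, C., Massart, P. and Rivoirard, V. (2017). Estimator selection: a new method with applications to kernel density estimation. \emph{Sankhya A} 79, 298--335.

Lerasle, M., Magalh\~aes, N. and Reynaud-Bouret, P. (2016). Optimal kernel selection for density estimation. In \emph{High Dimensional Probability VII}, 425--460. Birkh\"auser.

Maillard, G., Arlot, S. and Lerasle, M. (2021). Aggregated hold-out. \emph{J. Mach. Learn. Res.} 22. arXiv:1909.04890.

Marron, J. S. (1987). Partitioned cross-validation. \emph{Econometric Rev.} 6, 271--283.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.} 16, 120--133.

Rigollet, P. and Tsybakov, A. B. (2007). Linear and convex aggregation of density estimators. \emph{Math. Methods Statist.} 16, 260--280.

Rudemo, M. (1982). Empirical choice of histograms and kernel density estimators. \emph{Scand. J. Statist.} 9, 65--78.

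Stone, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. \emph{Ann. Statist.} 12, 1285--1297.

Wang, Q. and Lindsay, B. G. (2015). Improving cross-validated bandwidth selection using subsampling-extrapolation techniques. \emph{Comput. Statist. Data Anal.} 89, 51--71.

}

\end{document}
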